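\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\one}{\mathbf 1}

\title{All the possible laws for the existence of an optimal combination of binary classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The convexified empirical risk of a linear combination of $m$ classifiers has a unique point of minimum only when the training set is large enough. This paper determines all the possible laws of the number $N$ of independent examples needed, with no assumption on the classifiers or on the distribution of the data. Up to an error which tends to zero uniformly as $m\to\infty$, $N$ is the waiting time for $m$ successes in Bernoulli trials with a random success probability $1/T$, where $T\ge2$ has an increasing failure rate average. Conversely, every such law is produced, up to a similar error, by a truth table of binary classifiers. It follows that a transition located at $n$ examples always contains an independent Gaussian component of variance $n(n-m)/m$, so that no separability transition is sharper than that of Cover. It also follows that there need be no sharp threshold at all. For fixed $m$ and nondegenerate distributions we give an exact description, which is a continuous counterpart of the $g$-theorem for polytopes.
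\end{abstract}

\section{Introduction}

A standard way to combine classifiers $h_1,\dots,h_m$ is to use $\mathrm{sign}\sum\beta_jh_j$, with weights which minimize a convex risk such as the exponential or the logistic one. These weights exist and are unique if and only if the training set cannot be separated, even weakly, by a linear combination \cite{AA}.

Brossier and Lafitte \cite{BL} study this question through the truth table, which records how often each pattern of right and wrong answers occurs. They list all the cases for three classifiers, and they point out that the minimum is often missing when $m$ is large. This paper concerns the probability $p(n)$ that a unique minimum exists for $n$ independent examples. We call $p$ the \emph{existence curve}.

The curve is known in particular models. For symmetric data in general position, Wendel \cite{Wen} and Cover \cite{Cov} found $p(n)=\PP(\Bin(n-1,1/2)\ge m)$. This is a Gaussian transition at $n=2m$, of variance $2m$. F\"uredi \cite{Fur} and Tikhomirov \cite{Tik} extended it to uniform sign vectors. For Gaussian features with a signal, Cand\`es and Sur \cite{CS} located a sharp threshold, and finite sample results are given in \cite{Kuc,CLM}.

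For general distributions the known results are inequalities. Wagner and Welzl \cite{WW} proved that Wendel's curve is an upper bound for $p$. Hayakawa, Lyons and Oberhauser \cite{HLO} compared different values of $p$, and located the transition within a factor of order $m$ in terms of halfspace depth. Lower bounds in terms of depth are also given in \cite{Wag,Ler}. These results do not tell which shapes the transition can have.

We answer this question. Our main result (theorem \ref{main}) is that, up to a uniform error $o(1)$, the existence curves are exactly the functions
\[
p(n)=\PP\big(\Bin(n,1/T)\ge m\big),\qquad T\ge2,\qquad t\mapsto\PP(T>t)^{1/t}\ \text{nonincreasing}.
\]
In particular:
\begin{itemize}
\item binary classifiers produce all the curves that real-valued features produce;
\item we obtain all the limit laws of the transition, at the scale $m$ and inside the critical window;
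\item we obtain the smallest possible width of a transition with a given location.
\end{itemize}

The main difficulty comes from the truth tables themselves. Binary data are not in general position. The risk can have a positive infimum which is not attained, and a minimal training set with a unique minimum can have any size from $m+1$ to $2m$. We show that these degenerate cases delay the transition only through combinations of very small error, which disappear slowly.

The paper is organized as follows. Section \ref{setup} sets up the problem. Section \ref{results} states the classification and its consequences. Sections \ref{necessity} and \ref{sufficiency} prove its two halves. Section \ref{fixed} treats a fixed number of classifiers. Three lemmas are proved in the appendices.

\section{Random training sets}\label{setup}

\subsection{Notations and setup}

To an example $(x,y)$, with $y=\pm1$, we attach the vector $Z=(yh_1(x),\dots,yh_m(x))$ of decisions. Let $\mu$ be its law. For binary classifiers, $\mu$ is a probability on $\{-1,1\}^m$. Following \cite{BL}, we call it a \emph{truth table}, and we call the sign vectors its \emph{columns}. We also allow real-valued classifiers, that is, any Borel probability $\mu$ on $\R^m$.

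The training set $Z_1,Z_2,\dots$ is i.i.d.\ with law $\mu$, and $C_n$ is the convex cone generated by $Z_1,\dots,Z_n$. A \emph{separator} of a list of vectors is a $\beta\ne0$ such that $\beta\cdot z\ge0$ for all $z$ in the list. The list is \emph{regular} if it has no separator. For $Z_1,\dots,Z_n$ this means $C_n=\R^m$. The logical risk of $\beta$ is $R(\beta)=\PP(\beta\cdot Z<0)$.

Let the loss $\phi$ be positive, decreasing and strictly convex. Then $\sum_{i\le n}\phi(\beta\cdot Z_i)$ has a unique point of minimum if and only if the list is regular. Indeed, a translation by a separator does not increase this function, and without a separator it is strictly convex and infinite at infinity. We therefore put
\[
N=N_\mu=\inf\{n:C_n=\R^m\},\qquad p(n)=\PP(N\le n),\qquad q(n)=1-p(n).
\]

\begin{lemma}\label{basic}
For every $\mu$:
\begin{enumerate}
\item[(i)] $q(n)^{1/n}$ is nonincreasing;
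\item[(ii)] $p(n)\le\PP(\Bin(n-1,1/2)\ge m)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The Loomis--Whitney inequality for product measures \cite{Fin} states that $\PP(\bigcap_{i\le n} A_i)^{n-1}\le\prod_{i\le n}\PP(A_i)$ if $A_i$ does not depend on the $i$th coordinate. Let $A_i$ be the event that the list without $Z_i$ has a separator. We get $q(n)^{n-1}\le q(n-1)^n$, which is (i).

Item (ii) is \cite[Corollary 3.7]{WW} when $\mu$ has a density. Regularity is an open condition, so the general case follows by adding a small Gaussian noise and using Fatou's lemma.
\end{proof}

By (i), $N$ is either almost surely finite or almost surely infinite.

\subsection{Introductory examples}\label{examples}

\paragraph{Small subfamilies do not decide existence.}
For $m=3$, a unique minimum exists as soon as it exists for each pair of classifiers, and \cite{BL} conjectures the same for all $m$. This fails for every $m\ge4$. Take the columns $\epsilon$ with $\sum\epsilon_j\ge0$. Each pair of classifiers shows all four patterns, but $\one=(1,\dots,1)$ is a separator. For even $m$ it is the only one up to scale, since the columns of sum zero come in opposite pairs and span $\one^\perp$. Every proper subfamily then has a unique minimum.

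\paragraph{Easy examples and noise.}
Let $0\le y\le1/2$. Let $Z=\one$ with probability $1-2y$, and let $Z$ be standard Gaussian otherwise. Conditioning on the number of Gaussian vectors and using Wendel's formula gives $p(n)=w_n(y)$, where
\begin{equation}\label{kernel}
w_n(y)=\PP(\Bin(n,y)\ge m)-\binom{n-1}{m-1}y^n .
\end{equation}
For large $m$, $N$ is thus close in law to the time of the $m$th success in trials of probability $y$.

\subsection{Negative binomial mixtures}

For $\tau\ge1$, let $W(\tau)$ be the time of the $m$th success in independent trials of probability $1/\tau$, and let $W(\infty)=\infty$. For a random $T$, $W(T)$ is drawn with new randomness given $T$. We write $d_K(X,X')=\sup_x|\PP(X\le x)-\PP(X'\le x)|$, and $\Phi$ is the normal distribution function. We use three elementary facts.

\begin{enumerate}
\item[(W1)] $W(\tau)$ has mean $m\tau$ and standard deviation $\sigma(\tau)=\sqrt{m\tau(\tau-1)}\le m\tau/\sqrt m$. By the Berry--Esseen theorem, it is at distance $O(m^{-1/2})$ from the normal law with these parameters, uniformly in $\tau\ge5/4$.
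\item[(W2)] For $n\ge m$, let $1/\Xi_n$ be the $m$th smallest of $n$ independent uniform variables on $[0,1]$, independent of $T$. Then $\PP(W(T)>n)=\PP(T>\Xi_n)$. Hence $d_K(W(T),W(T'))\le d_K(T,T')$.
\item[(W3)] For fixed $x$, uniformly in $\tau\ge2$ and in the law of $T$,
\[
\PP\big(W(T)\le m\tau+x\sigma(\tau)\big)=\E\,\Phi\Big(x-\frac{m(T-\tau)}{\sigma(\tau)}\Big)+o(1).
\]
This follows from (W1) when $m(T-\tau)/\sigma(\tau)$ is bounded, and from monotonicity in $T$ in general.
\end{enumerate}

\section{The possible existence curves}\label{results}

\begin{definition}[admissible law]
A variable $V\in(0,\infty]$ has an \emph{increasing failure rate average} (is IFRA) if $\PP(V>t)^{1/t}$ is nonincreasing in $t>0$. A variable $T$ is \emph{admissible} if it is IFRA and $T\ge2$.
\end{definition}

The IFRA class comes from reliability theory, where it describes the lifetimes of monotone systems with exponential components \cite{BEM}.

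\begin{theorem}\label{main}
There is a sequence $\varepsilon_m\to0$ with the following properties.
\begin{enumerate}
\item[(i)] For every probability $\mu$ on $\R^m$ there is an admissible $T$ such that $d_K(N_\mu,W(T))\le\varepsilon_m$.
\item[(ii)] For every admissible $T$ there is a truth table $\mu$ on $\{-1,1\}^m$ such that $d_K(N_\mu,W(T))\le\varepsilon_m$.
\end{enumerate}
\end{theorem}

The distance $d_K$ is unchanged by translation and scaling, so the theorem describes the transition at all scales at once.

\begin{corollary}\label{limits}
Let $m\to\infty$, with $\mu$ depending on $m$. The following statements hold both for arbitrary laws and for truth tables.
\begin{enumerate}
\item[(i)] The limit laws of $N/m$ on $[0,\infty]$ are exactly the admissible laws.
\item[(ii)] Let $\tau=\tau_m\ge2$ satisfy $\sqrt{m/2}\,(\tau-2)\to x_0\in[0,\infty]$. The limit laws on $\R$ of $(N-m\tau)/\sigma(\tau)$ are exactly the laws of $G+X$, where $G$ is standard normal and $X\ge-x_0$ is an independent real variable.
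\item[(iii)] For each $x>0$, uniformly in $\mu$ and $\tau\ge2$,
\[
\PP\big(|N-m\tau|\le x\sigma(\tau)\big)\le2\Phi(x)-1+o(1).
\]
\end{enumerate}
\end{corollary}

At the location $n=m\tau$ we have $\sigma(\tau)^2=n(n-m)/m\ge2m$. The choice $X=0$ shows that (iii) is sharp at every location. On the other hand, the maximum of $2$ and an exponential variable is admissible, so some truth tables have no sharp threshold.

We need a lemma saying that the IFRA condition puts no constraint on the fine scales.

\begin{lemma}\label{rectify}
Let $T^0\ge2$, let $V$ be IFRA and let $0<\eta<1/2$. Assume that for all $t\ge2$
\[
\PP(V>(1+\eta)t)-\eta\le\PP(T^0>t)\le\PP(V>(1-\eta)t)+\eta .
\]
Then $d_K(T,T^0)\le3\eta$ for some admissible $T$.
\end{lemma}

\begin{proof}
Let $S_0(t)=\PP(T^0>t)$. Put $S(t)=1$ for $t<2$, and $S(t)=\sup_{u>t}(S_0(u)-\eta)_+^{t/u}$ for $t\ge2$. The function $S(t)^{1/t}$ is nonincreasing and right-continuous, so $S$ is the survival function of an admissible $T$. Letting $u\downarrow t$ gives $S\ge S_0-\eta$.

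Put $\rho=(1-\eta)/(1+\eta)$, and note that $x^\rho\le\rho x+1-\rho\le x+2\eta$ on $[0,1]$. If $t/u\ge\rho$, the term of index $u$ is at most $S_0(t)^\rho\le S_0(t)+2\eta$. If $t/u<\rho$, it is at most
\[
\PP(V>(1-\eta)u)^{t/u}\le\PP(V>(1+\eta)t)^\rho\le S_0(t)+3\eta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of corollary \ref{limits}]
For finite $T$, $W(T)/(mT)\to1$ in probability, uniformly in $T$. The admissible laws form a weakly closed set. This gives (i). Item (iii) and the necessity in (ii) follow from (W3), on taking limit points of $m(T-\tau)/\sigma(\tau)$ in $[-\infty,\infty]$. Conversely, given $X$, put $T^0=\max(2,\tau+X\sigma(\tau)/m)$. Then $T^0/\tau\to1$ in probability, so lemma \ref{rectify} applies with the constant $V=\tau$ and some $\eta\to0$. We conclude by (W2), (W3) and theorem \ref{main}(ii).
\end{proof}

\section{Every existence curve is an admissible mixture}\label{necessity}

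We prove theorem \ref{main}(i). If $N=\infty$ we take $T=\infty$, so we assume that $N$ is finite and $m\ge2$.

\subsection{A fast time and a slow time}

Fix an integer $r\ge1$ and numbers $\kappa,\eta>0$. Let $\xi$ be a standard Gaussian vector independent of the data, and put
\[
\zeta=-(Z_1+\dots+Z_r),\qquad c=\zeta+\eta\xi .
\]
We define
\begin{align*}
M&=\min\{n\ge r:\ c\in C_n\},\\
L&=\min\{n\ge0:\ Z_1,\dots,Z_n\text{ has no separator }\beta\text{ with }R(\beta)\le\kappa\}.
\end{align*}
The time $L$ is measurable because $R$ is lower semicontinuous. Clearly $L\le N$ and $M\le\max(N,r)$. A new example destroys a given separator $\beta$ with probability $R(\beta)$. Hence
\begin{equation}\label{slow}
\PP(L=n)\le\kappa\qquad(n\ge1).
\end{equation}

The first lemma gives the exact law of $M$, and shows that the event $L\le M$ depends only slowly on the value of $M$.

\begin{lemma}\label{fast}
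On an enlarged probability space, one can define on the event $\{M>r\}$ a random element $\Theta$, and functions $s\in[0,r]$ and $\tau\in[1,\infty)$ of $\Theta$, such that:
\begin{enumerate}
\item[(i)] given $\Theta$, $M$ has the law of $s+W(\tau)$;
\item[(ii)] if $\tau\ge5/4$, the function $\pi(n)=\PP(L\le n\mid\Theta,M=n)$ is $5\kappa$-Lipschitz on the integers $n\ge s+m$.
\end{enumerate}
\end{lemma}

The second lemma controls the degenerate cases. It will show that, with high probability, nothing remains to wait for after $M$ and $L$.

\begin{lemma}\label{facet}
If $n\ge\max(r,3m/2)$ and $\kappa r\ge3$, then
\[
\PP(N=n+1,\ L\le n,\ \zeta\in C_n,\ \xi\in C_n)\le4\kappa e^{-\kappa r/3}.
\]
\end{lemma}

The proofs are in appendices \ref{appA} and \ref{appB}.

\subsection{Proof of theorem \ref{main}(i)}

Fix $0<\delta<1/100$. The constants in $O(\delta)$ are absolute. In steps 1 and 2, $o(1)$ tends to zero with $1/m$ for fixed $\delta$, uniformly in $\mu$.

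\paragraph{Step 1: $N=\max(M,L)$ with high probability.}
Let $t$ be the least $n$ with $q(n)\le1/2$. By lemma \ref{basic}, $t\ge2m$. By the same lemma, $q(n)\ge2^{-n/(t-1)}$ for $n<t$, $q(n)\le2^{-n/t}$ for $n\ge t$, and $\PP(N<7m/4)=o(1)$. Therefore
\[
\PP(N\notin\mathcal J)=O(\delta)+o(1),\qquad\text{where}\quad\mathcal J=[\max(\delta t,7m/4),\ t/\delta].
\]
Take $r=\lceil\delta^2t\rceil$ and $\kappa=\delta^{-3}/t$. The cones $C_n$ are closed. We can thus choose $\eta$ so small that, with probability at least $1-\delta$, $c\in C_n$ implies $\zeta\in C_n$ for all $r\le n\le t/\delta$. For $n\ge r$, $c\in C_n$ always implies $\xi=(c-\zeta)/\eta\in C_n$.

Outside this exceptional event, if $N=n+1\in\mathcal J$ and $\max(M,L)\le n$, then the event of lemma \ref{facet} occurs. The sum over $n$ of its probabilities is at most $4\delta^{-4}e^{-1/(3\delta)}=O(\delta)$. Hence
\begin{equation}\label{max}
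\PP\big(N=\max(M,L)\in\mathcal J\big)=1-O(\delta)-o(1).
\end{equation}

\paragraph{Step 2: a mixture.}
Put $\bar M=s+m\tau=\E(M\mid\Theta)$. Call $\Theta$ \emph{central} if
\[
\max(\delta t/2,3m/2)\le\bar M\le2t/\delta .
\]
If $\Theta$ is not central, $M\in\mathcal J$ implies $|M-\bar M|\ge\bar M/6$, which has conditional probability at most $36/m$. By \eqref{max}, the disjoint events
\[
E_1=\{M<L,\ L\in\mathcal J\},\qquad E_2=\{M>r,\ L\le M,\ \Theta\text{ central}\}
\]
therefore have total probability $1-O(\delta)-o(1)$. Define $T^0=L/m$ on $E_1$, $T^0=\bar M/m$ on $E_2$, and $T^0=2$ elsewhere.

On $E_1$, Chebyshev's inequality gives $|W(T^0)-L|\le m^{-1/4}t/\delta$, except with probability $m^{-1/2}$. By \eqref{slow}, for every $x$,
\[
|\PP(E_1,L\le x)-\PP(E_1,W(T^0)\le x)|\le\kappa(2m^{-1/4}t/\delta+1)+m^{-1/2}=o(1).
\]

Now fix a central $\Theta$ and put $\tau'=\bar M/m$. For large $m$,
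\[
s\le2\delta^2t\le4\delta\bar M\le12\delta(\bar M-m).
\]
So $\tau/\tau'$ and $(\tau-1)/(\tau'-1)$ lie in $[1-12\delta,1]$, and $\tau\ge5/4$. The variables $s+W(\tau)$ and $W(\tau')$ have the same mean, and the ratio of their variances is $1-O(\delta)$. By (W1) they are at distance $O(\delta)+o(1)$. Let $\bar\pi=\PP(L\le M\mid\Theta)=\E(\pi(M)\mid\Theta)$. Lemma \ref{fast}(ii) gives
\[
\E\big(|\pi(M)-\bar\pi|\ \big|\ \Theta\big)\le5\kappa\,\sigma(\tau)\le10\,\delta^{-4}m^{-1/2}.
\]
Consequently
\[
\PP(E_2,M\le x\mid\Theta)=\E\big(\pi(M)1_{M\le x}\mid\Theta\big)=\bar\pi\,\PP(W(\tau')\le x)+O(\delta)+o(1).
\]
The main term is $\PP(E_2,W(T^0)\le x\mid\Theta)$. Adding the two contributions yields $d_K(N,W(T^0))=O(\delta)+o(1)$.

\paragraph{Step 3: the mixing law can be taken admissible.}
Consider any sequence of laws $\mu$, indexed by $m$. As $\delta$ is arbitrary, step 2 gives variables $T^0\ge3/2$ with $d_K(N,W(T^0))\to0$.

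Let $X$ be a limit in law, in $[-\infty,\infty]$, of a subsequence of $\sqrt{m/2}\,(T^0-2)$. By (W3) and lemma \ref{basic}(ii), $\E\Phi(x-X)\le\Phi(x)$ for all $x$. For $u>0$ this gives $\PP(X\le-u)\le\Phi(x)/\Phi(x+u)$, which tends to $0$ as $x\to-\infty$. So $X\ge0$, and $\sqrt m\,(2-T^0)_+\to0$ in probability. By (W1) we may replace $T^0$ with $\max(T^0,2)$.

Finally, define $V$ by $\PP(V>u)=q(n)^{mu/n}$, where $n=\lfloor mu\rfloor+1$. By lemma \ref{basic}(i), $V$ is IFRA and
\[
\PP(N>mu+1)\le\PP(V>u)\le\PP(N>mu).
\]
Since $W(T^0)/(mT^0)\to1$ in probability, the hypothesis of lemma \ref{rectify} holds with a parameter tending to zero. By (W2) we obtain admissible variables $T$ with $d_K(N,W(T))\to0$. The sequence of laws was arbitrary, so the convergence is uniform in $\mu$. \qed

\section{Every admissible mixture comes from a truth table}\label{sufficiency}

The table we build contains several classes of noisy examples. At first, all the classes but one can be neutralized by control weights. Rare examples, which we call switches, then force control weights to vanish. The control weights must not form a separator by themselves, so we bound them by a linear form in the other weights.

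\subsection{Two tools}

Let $\omega_1,\omega_2,\dots$ be independent and uniform on $\{-1,1\}^d$. Let $q_d(n)$ be the probability that the first $n$ of them have a separator. By \cite[Theorem 1.2]{Tik}, $q_d(n)$ differs from $\PP(\Bin(n-1,1/2)<d)$ by an amount exponentially small in $d$. Hence, uniformly in $n$ as $d\to\infty$,
\begin{equation}\label{cube}
q_d(n)=\PP(\Bin(n,1/2)<d)+o(1).
\end{equation}

\begin{lemma}\label{sign}
There is a deterministic $\ell\in\R^d$, which is a sum of $\lceil\log d\rceil$ sign vectors, with the following property. With probability $1-o(1)$, uniformly in $n$, the list $\omega_1,\dots,\omega_n$ is either regular or has a separator $b$ such that $d\,(\ell\cdot b)\ge\|b\|_1$.
\end{lemma}

The proof is in appendix \ref{appC}.

Let $d=m-\lceil\log^2m\rceil$, let $\Lambda$ be the power of $2$ in $[d,2d)$, and let $k$ be bounded. We use the following linear forms in $(b,\gamma)\in\R^d\times\R^k$, where $\omega\in\{-1,1\}^d$ and $1\le i\le k$:
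\begin{equation}\label{forms}
\omega\cdot b,\qquad\omega\cdot b+\gamma_i,\qquad\gamma_i,\qquad\Lambda\,\ell\cdot b-\gamma_i,\qquad-(\gamma_i+\dots+\gamma_k).
\end{equation}
For $J\subset\{1,\dots,m\}$, write $\beta(J)=\sum_{j\in J}\beta_j$.

\begin{lemma}\label{encode}
For large $m$, there is a subspace $E\subset\R^m$, with linear coordinates $(b,\gamma)$, on which each form \eqref{forms} equals some $\beta(J)$. It is defined by $O(\log^2m)$ equations $\beta(J)=0$, one of which has $J=\{1,\dots,m\}$.
\end{lemma}

\begin{proof}
Take $2b_1,\dots,2b_d,\gamma_1,\dots,\gamma_k$ as the first coordinates of $\beta$. Add three coordinates subject to $w+w''=0$, $w'+w''=0$ and $w+w'+\sum2b_j=0$. Then $w=-\sum b_j$, and $\omega\cdot b=w+\sum_{j:\,\omega_j=1}2b_j$.

One equation defines a new coordinate as minus the sum of any set of earlier ones. So we can negate, copy, add and double at a bounded cost. We obtain $\Lambda\,\ell\cdot b$ and the remaining forms with $O(\log m)$ new coordinates. We set the unused coordinates to zero, except the last one, which is minus the sum of all the others.
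\end{proof}

Let $\epsilon_J$ be the column equal to $+1$ on $J$ and $-1$ elsewhere. Then $\epsilon_J\cdot\beta=2\beta(J)-\sum_j\beta_j$. The inequalities $\pm\epsilon_J\cdot\beta\ge0$, taken for all the equations of $E$, are thus equivalent to $\beta\in E$. On $E$, each form \eqref{forms} is represented by a column, up to the factor $2$.

\subsection{Proof of theorem \ref{main}(ii)}

If $T=\infty$, a table with a single nonempty column works. Otherwise $T$ is almost surely finite. Let $S(t)=\PP(T>t)$, and fix an integer $K\ge2$. Below, $o(1)$ is uniform in $T$ and $n$ for fixed $K$.

\paragraph{Step 1: finitely many levels.}
Put $(\tau_0,a_0)=(2,0)$. For $1\le i<K$, put $\tau_i=\sup\{t:S(t)\ge1-i/K\}$, and define $a_i$ by $e^{-a_i\tau_i}=1-i/K$. Let
\[
S_K(t)=\max_i\ e^{-a_it}\,1_{t<\tau_i}.
\]
The IFRA property gives $S_K\le S$. If $S(t)>1-i/K$, then $\tau_i>t$ by right-continuity, so $S_K(t)\ge1-i/K$. Hence $S-1/K\le S_K\le S$.

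Discard the redundant terms and relabel, so that $2=\tau_0<\dots<\tau_k$ and $0=a_0<\dots<a_k\le\log K$, with $k<K$. With $\tau_{k+1}=a_{k+1}=\infty$, we have for $t>0$
\begin{equation}\label{levels}
S_K(t)=\sum_{i=0}^k\big(e^{-a_it}-e^{-a_{i+1}t}\big)1_{t<\tau_i}.
\end{equation}

\paragraph{Step 2: the table.}
An example is of one of three kinds.
\begin{itemize}
\item With probability $1-m^{-2/3}$ it is \emph{ordinary}. It then has class $i\in\{0,\dots,k\}$ with probability $2/\tau_i-2/\tau_{i+1}$. Its column represents $\omega\cdot b+\gamma_{i+1}$, where $\omega$ is uniform and $\gamma_{k+1}=0$.
\item For $1\le i\le k$, with probability $(a_i-a_{i-1})/m$ it is the \emph{switch} $i$. Its column represents $-(\gamma_i+\dots+\gamma_k)$.
\item The remaining probability is shared equally among the \emph{structural} columns. These are the columns $\pm\epsilon_J$ which define $E$, and those which represent $\gamma_i$ and $\Lambda\,\ell\cdot b-\gamma_i$.
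\end{itemize}
There are $O(\log^2m)$ structural columns, each of probability at least $m^{-3/4}$ for large $m$. With probability $1-o(1)$, all of them occur among the first $m$ examples.

\paragraph{Step 3: its existence curve.}
Both distribution functions vanish for $n<m$, so let $n\ge m$. Let $I$ be the largest $i\in\{0,\dots,k\}$ such that none of the switches $1,\dots,i$ occurs among the first $n$ examples. Then
\[
\PP(I\ge i)=(1-a_i/m)^n=e^{-a_in/m}+o(1).
\]
Call \emph{active} the ordinary examples of class at least $I$.

Suppose that all the structural columns are present. A separator lies in $E$ and satisfies $0\le\gamma_i\le\Lambda\,\ell\cdot b$. The switch $I+1$ forces $\gamma_i=0$ for $i>I$, so $\omega\cdot b\ge0$ for all active examples. If the active vectors $\omega$ are regular in $\R^d$, we get $b=0$ and then $\gamma=0$, so the training set is regular. Suppose instead that they have a separator $b$ as in lemma \ref{sign}. Taking $\gamma_i=\|b\|_1$ for $i\le I$ and $\gamma_i=0$ for $i>I$ then gives a separator of the whole training set.

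Condition on the positions and values of the examples which are not ordinary. Let $n'$ be the number of ordinary ones. The number of active examples is $\Bin(n',2/\tau_I)$. By lemma \ref{sign} and \eqref{cube},
\[
q(n)=\PP\big(\Bin(n',1/\tau_I)<d\big)+o(1).
\]
By Markov's inequality, $1-n'/n\le m^{-3/5}$ with probability $1-o(1)$. Also $1-d/m=o(m^{-1/2})$, while $\sigma(\tau)/(m\tau)\ge(2m)^{-1/2}$ for $\tau\ge2$. By (W1) we may therefore replace $(n',d)$ with $(n,m)$. By (W2),
\[
q(n)=\sum_{i=0}^k\big(e^{-a_in/m}-e^{-a_{i+1}n/m}\big)\PP(\Xi_n<\tau_i)+o(1).
\]
Now $m\Xi_n/n\to1$ in probability, uniformly in $n\ge m$, and $|e^{-au}-e^{-av}|\le|\log(u/v)|$ for $a\ge0$. So \eqref{levels} gives $q(n)=\E S_K(\Xi_n)+o(1)$. Since $\E S(\Xi_n)=\PP(W(T)>n)$, we get $d_K(N,W(T))\le1/K+o(1)$. As $K$ is arbitrary, this ends the proof. \qed

\section{The case of a fixed number of classifiers}\label{fixed}

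\begin{definition}[simple law]
The law $\mu$ is \emph{simple} if, almost surely, $0$ is not in the convex hull of $Z_1,\dots,Z_m$.
\end{definition}

Laws with a density are simple. So are the regular truth tables with exactly $m+1$ nonempty columns, such as those exhibited in \cite{BL}. For simple laws, the mixture representation holds with no error, with the curves \eqref{kernel} as components.

\begin{theorem}\label{exact}
Let $m\ge2$. A sequence $(p(n))_{n\ge1}$ is a pointwise limit of existence curves of simple laws on $\R^m$ if and only if
\[
p(n)=\E\,w_n(Y)\qquad\text{for all }n,
\]
for a variable $Y\in[0,1/2]$ whose distribution function $F$ satisfies
\begin{equation}\label{macaulay}
a(y):=y\big(1-F(y)^{1/(m-1)}\big)\ \text{ is nonincreasing on }\{y>0:F(y)>0\}.
\end{equation}
In particular, the curve of every simple law has this form.
\end{theorem}

The proof passes from random samples to polytopes by Gale duality. This route was indicated in \cite{WW}, and followed in \cite{Ler} with the upper bound theorem. We use instead two other classical results.

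The \emph{$g$-theorem} \cite{BiL,Sta} states that the numbers of $j$-dimensional faces of simple $D$-polytopes, $D\ge2$, are exactly the sequences
\begin{equation}\label{gthm}
f_j=\sum_{0\le i\le D/2}g_i\left[\binom{D+1-i}{j+1}-\binom i{j+1}\right].
\end{equation}
Here $g_i$ is the number of monomials of degree $i$ in a nonempty set of monomials of degree at most $D/2$ which is closed under division. The number of facets is $D+1+g_1$.

\emph{Macaulay's theorem} \cite{Mac} implies the following. If a monomial ideal in $m$ variables contains at least $\binom{j+m-1}{m-1}$ monomials of degree $i$, where $0\le j\le i$, then it contains at least $\binom{j+m}{m-1}$ monomials of degree $i+1$.

\begin{proof}
Call a list $z_1,\dots,z_Q$ simple if no $m$ of its vectors have $0$ in their convex hull. In a sample of size $Q$, the proportion of regular $n$-subsets has mean $p(n)$ and variance $O(n^2/Q)$. Conversely, the uniform law on a simple list is simple, and its curve differs from this proportion by $O(n^2/Q)$. So it suffices to find the limits of these proportions for simple lists as $Q\to\infty$.

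\emph{Lists and polytopes.} To a simple list we attach
\[
P=\Big\{\lambda\in\R_+^Q:\ \sum\lambda_i=1,\ \sum\lambda_iz_i=0\Big\}.
\]
An empty $P$ gives the zero sequence, which corresponds to $Y=0$. Otherwise every vertex has exactly $m+1$ positive coordinates. Then $P$ is a simple polytope of dimension $D=Q-m-1$ with at most $Q$ facets. By Carath\'eodory's theorem, a sublist is regular if and only if its convex hull contains $0$. The regular $n$-subsets are therefore the supports of the faces of dimension $n-m-1$.

Every simple $D$-polytope with at most $Q$ facets arises in this way. Indeed, scale the slacks of its facets and append positive constants, so as to obtain $Q$ coordinates of sum $1$. The image of the polytope spans a subspace of codimension $m$, which is the kernel of a matrix $(z_1,\dots,z_Q)$. At most $D$ slacks vanish at any point, so this list is simple.

The number of regular $n$-subsets is thus $f_{n-m-1}$ in \eqref{gthm}, with monomials in $m$ variables, and all such sets of monomials occur. Suppose that, for almost all $y\in(0,1/2)$,
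\begin{equation}\label{glimit}
Q^{1-m}g_{\lfloor yQ\rfloor}\to(1-F(y))\,y^{m-1}/(m-1)!\,.
\end{equation}
By dominated convergence, for $n>m$,
\[
\frac{f_{n-m-1}}{\binom Qn}\to m\binom nm\int_0^{1/2}(1-F(y))\,y^{m-1}\big[(1-y)^{n-m}-y^{n-m}\big]\,dy .
\]
The right side is $\int_0^{1/2}(1-F)\,w_n'=\E\,w_n(Y)$. For $n\le m$, there is no regular $n$-subset and $w_n=0$. It remains to determine the possible limits \eqref{glimit}.

\emph{Necessity.} The monomials outside the set form an ideal. Let $j_i$ be the largest $j\ge0$ such that this ideal has at least $\binom{j+m-1}{m-1}$ monomials of degree $i$, and let $j_i=-1$ if it has none. Then $j_i\le i$, with equality for $i>D/2$. By Macaulay's theorem, $j_{i+1}\ge j_i+1$ whenever $j_i\ge0$.

By Helly's selection theorem, a subsequence of $j_{\lfloor yQ\rfloor}/Q$ converges to a nondecreasing right-continuous $\psi(y)$ at its continuity points. We have $0\le\psi(y)\le y$, and $\psi(y)=y$ for $y\ge1/2$. Moreover, $y-\psi(y)$ is nonincreasing where $\psi>0$. Hence $F(y)=(\psi(y)/y)^{m-1}$ defines a distribution function on $[0,1/2]$ which satisfies \eqref{macaulay} and \eqref{glimit}.

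\emph{Sufficiency.} Given $F$, keep the monomial $1$. In degree $1\le i\le D/2$, keep all the monomials if $F(i/Q)=0$. Otherwise keep those whose exponent in the first variable is less than $Q\,a(i/Q)$. By \eqref{macaulay}, this set is closed under division. At a continuity point $y$ of $F$, the proportion of monomials discarded in degree $\lfloor yQ\rfloor$ tends to $(1-a(y)/y)^{m-1}=F(y)$. This is \eqref{glimit}.
\end{proof}

\begin{remark}
For fixed $F$, $(m-1)a(y)\to-y\log F(y)$ as $m\to\infty$. Condition \eqref{macaulay} thus turns into the admissibility of $T=1/Y$.
\end{remark}

\section{Conclusions and perspectives}

For many classifiers, the number of examples needed for an optimal combination to exist obeys three constraints. It is a mixture of waiting times for $m$ successes, the mean time $T$ between successes is at least $2$, and $T$ is IFRA. Asymptotically there is no other constraint, even for binary classifiers. For simple laws, theorem \ref{exact} gives the exact form of these constraints at each $m$.

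We have not estimated the rate $\varepsilon_m$. We also do not know whether every curve of theorem \ref{exact} is attained without taking a limit, or how to describe exactly the curves of laws which are not simple when $m$ is fixed.

\begin{thebibliography}{99}\small
\bibitem{AA} A. Albert and J. A. Anderson, On the existence of maximum likelihood estimates in logistic regression models, Biometrika 71 (1984).
\bibitem{BiL} L. J. Billera and C. W. Lee, A proof of the sufficiency of McMullen's conditions for $f$-vectors of simplicial convex polytopes, J. Combin. Theory Ser. A 31 (1981).
\bibitem{BEM} Z. W. Birnbaum, J. D. Esary and A. W. Marshall, A stochastic characterization of wear-out for components and systems, Ann. Math. Statist. 37 (1966).
\bibitem{Bor} K. H. Borgwardt, The Simplex Method: A Probabilistic Analysis, Springer, 1987.
\bibitem{BL} J.-M. Brossier and O. Lafitte, Analytical study of the optimal combination of binary classifiers based on classifiers-induced partitioning of the training set, arXiv preprint, July 2026.
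\bibitem{CG} M. C. Campi and S. Garatti, The exact feasibility of randomized solutions of uncertain convex programs, SIAM J. Optim. 19 (2008).
\bibitem{CS} E. J. Cand\`es and P. Sur, The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression, Ann. Statist. 48 (2020).
\bibitem{CLM} H. Chardon, M. Lerasle and J. Mourtada, Finite-sample performance of the maximum likelihood estimator in logistic regression, arXiv:2411.02137.
\bibitem{Cov} T. M. Cover, Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition, IEEE Trans. Electron. Comput. 14 (1965).
\bibitem{Fin} H. Finner, A generalization of H\"older's inequality and some probability inequalities, Ann. Probab. 20 (1992).
\bibitem{Fur} Z. F\"uredi, Random polytopes in the $d$-dimensional cube, Discrete Comput. Geom. 1 (1986).
\bibitem{HLO} S. Hayakawa, T. Lyons and H. Oberhauser, Estimating the probability that a given vector is in the convex hull of a random sample, Probab. Theory Related Fields 185 (2023).
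\bibitem{Hoe} W. Hoeffding, Probability inequalities for sums of bounded random variables, J. Amer. Statist. Assoc. 58 (1963).
\bibitem{Kuc} F. Kuchelmeister, On the probability of linear separability through intrinsic volumes, arXiv:2404.12889.
\bibitem{Ler} B. Leroux, The minimum neighborliness of a random polytope, arXiv:2307.05817.
\bibitem{LPRT} A. E. Litvak, A. Pajor, M. Rudelson and N. Tomczak-Jaegermann, Smallest singular value of random matrices and geometry of random polytopes, Adv. Math. 195 (2005).
\bibitem{Mac} F. S. Macaulay, Some properties of enumeration in the theory of modular systems, Proc. London Math. Soc. 26 (1927).
\bibitem{MZ} J. M{\o}ller and S. Zuyev, Gamma-type results and other related properties of Poisson processes, Adv. Appl. Probab. 28 (1996).
\bibitem{Sta} R. P. Stanley, The number of faces of a simplicial convex polytope, Adv. Math. 35 (1980).
\bibitem{Tik} K. Tikhomirov, On the probability that convex hull of random points contains the origin, arXiv:2304.13133.
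\bibitem{Wag} U. Wagner, On $k$-Sets and Applications, Ph.D. thesis, ETH Z\"urich, 2003.
\bibitem{WW} U. Wagner and E. Welzl, A continuous analogue of the upper bound theorem, Discrete Comput. Geom. 26 (2001).
\bibitem{Wen} J. G. Wendel, A problem in geometric probability, Math. Scand. 11 (1962).
\end{thebibliography}

\appendix

\section{Proof of lemma \ref{fast}}\label{appA}

We give each $Z_i$ an independent cost $U_i$, uniform on $(0,1)$, as in the lifting of \cite{WW}. We then condition on the optimal basis of a linear program. This kind of conditioning is classical in scenario optimization \cite{CG} and in stochastic geometry \cite{MZ}.

Almost surely, $c$ lies in no proper subspace spanned by vectors of the sample. We work conditionally on $\xi$ and on the pairs $(Z_i,U_i)$, $i\le r$. For $n>r$, minimize
\[
\Big(\lambda_n,\ \sum_{i<n}U_i\lambda_i\Big)\qquad\text{over}\qquad\lambda\in\R_+^n,\quad\sum_{i\le n}\lambda_iZ_i=c,
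\]
in the lexicographic order. Distinct vertices almost surely have distinct values. So, when the program is feasible, it has a unique solution, which is a vertex with exactly $m$ positive coordinates. We have $M=n$ if and only if the program is feasible and its solution has $\lambda_n>0$.

A \emph{candidate} $\theta$ consists of an integer $1\le k\le m$, a set of $m-k$ of the first $r$ pairs, and an ordered list of $k$ further pairs $(z,u)$. We require that the $m$ vectors form a basis in which $c$ has positive coordinates. Let $A_\theta:\R^m\to\R^2$ be the linear map which sends the last vector to $(1,0)$ and each other vector of the basis to $(0,u)$, where $u$ is its cost. Put
\[
D_\theta=\{(z,u):\ (0,u)\ge A_\theta z\text{ in the lexicographic order}\},\qquad 1-v=\PP((Z,U)\in D_\theta).
\]
By the reduced cost criterion at a nondegenerate vertex, the basis is optimal if and only if all the other pairs lie in $D_\theta$.

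On candidates, take the product law of the $k$ further pairs, summed over $k$ and over the subsets of the first $r$ pairs. Let $\nu$ be its restriction to the candidates for which the rest of the first $r$ pairs lie in $D_\theta$. This measure does not depend on $n$. Recording the optimal basis at time $M$ in the order of arrival, we get
\[
\PP(M=n,\ \theta\in d\theta)=\binom{n-r-1}{k-1}(1-v)^{n-r-k}\,\nu(d\theta),\qquad n\ge r+k .
\]
The sum over $n$ is $v^{-k}\nu(d\theta)$, so $v>0$ almost surely. Given $\theta$, the variable $M-r-k$ is thus the number of failures before the $k$th success in trials of probability $v$.

Given $\theta$ and $M=n$, the remaining $n-r-k$ pairs are independent, with the law of $(Z,U)$ conditioned on $D_\theta$. The event $L\le n$ does not depend on the order of the first $n$ vectors. Passing from $n$ to $n+1$ adds one conditioned pair, which destroys a given separator of risk at most $\kappa$ with probability at most $\kappa/(1-v)$. So the increments of $\PP(L\le n\mid\theta,M=n)$ lie in $[0,\kappa/(1-v)]$.

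Finally, let $\Gamma_k$ denote a Gamma variable of shape $k$. The number of failures is a Poisson variable with random parameter $(1/v-1)\Gamma_k$. In law $\Gamma_k=\chi\Gamma_m$, where $\chi$ is an independent Beta$(k,m-k)$ variable, and $\chi=1$ if $k=m$. Adjoin $\chi$ with this joint law, conditionally independent of the data given $(\theta,M)$. Let $\Theta$ consist of the initial conditioning, $\theta$ and $\chi$, and put
\[
s=r+k-m\in[0,r],\qquad\tau=1+\chi(1/v-1)\le1/v .
\]
Given $\Theta$, the variable $M-s-m$ is Poisson with parameter $(\tau-1)\Gamma_m$, which is (i). If $\tau\ge5/4$, then $1-v\ge1/5$, which gives (ii). \qed

\section{Proof of lemma \ref{facet}}\label{appB}

We keep the costs $U_i$. Let $\Pi$ be the plane spanned by $\xi$ and a second independent Gaussian vector. We select facets of $C_n$ by cutting with $\Pi$, as in the shadow vertex method \cite{Bor}. Almost surely, $\xi$ lies in no proper subspace spanned by the sample, and $\Pi$ meets the span of any $m-2$ sample vectors only at $0$.

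Call a set $B\subset\{1,\dots,n\}$ of size $m-1$ \emph{crossed} if its vectors are linearly independent and their cone meets $\Pi$ in a ray. Let $H$ be their span, and let $H^+$ and $H^-$ be its two open sides. Let $A_B$ be the linear form on $H$ with $A_BZ_i=U_i$ for $i\in B$. For $e=\pm$, put
\[
D_B^e=\{(z,u):\ z\in H^{-e},\ \text{or }z\in H\text{ and }u\ge A_Bz\},\qquad x_e=\PP((Z,U)\in D_B^e),
\]
and let $\bar x=\max(x_+,x_-)$. We say that $B$ is \emph{exposed on the side $e$} if it is crossed and all the other pairs of index at most $n$ lie in $D_B^e$.

\emph{At most two sets are exposed.} If $B$ is exposed, then $H$ supports $C_n$. The ray of $B$ is therefore a boundary ray of the planar cone $C_n\cap\Pi$, and there are at most two such rays. Let $z\ne0$ be on this ray. Every nonnegative representation $z=\sum\lambda_iZ_i$ uses only vectors of $H$, so its cost $\sum\lambda_iU_i$ is at least $A_Bz$. The representation on $B$ attains this cost, and all its coefficients are positive. Two different sets almost surely give different costs, so the ray determines $B$. Choosing for each $B$ a side which attains $\bar x$, and taking expectations, we obtain
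\begin{equation}\label{two}
\binom n{m-1}\,\E\big[1_{B\text{ crossed}}\ \bar x^{\,n-m+1}\big]\le2 .
\end{equation}

\emph{The event of the lemma produces an exposed set.} On this event, $\xi$ is interior to $C_n$ and $C_n\ne\R^m$, so $-\xi\notin C_n$. Hence $\Pi$ contains a boundary point $z\ne0$ of $C_n$. Take a representation of $z$ of least cost on linearly independent vectors. It uses at most $m-1$ vectors because $z$ is on the boundary, and at least $m-1$ by the choice of $\Pi$. Its support $B$ is crossed, and $H$ is the supporting hyperplane at $z$. By minimality of the cost, $B$ is exposed on the outer side $e$.

The inner normal $\beta$ of $H$ is a separator. Since $L\le n$, the number $w=\mu(H^e)=R(\beta)$ exceeds $\kappa$. Since $\zeta\in C_n$, we have $\sum_{i\le r}\beta\cdot Z_i\le0$, so $Z_1,\dots,Z_r\in H$. Since $N=n+1$, we have $Z_{n+1}\in H^e$.

\emph{The estimate.} Condition on $\Pi$ and on the pairs of $B$. Let $j$ be the number of indices $i\le r$ outside $B$. A pair lies in $D_B^e$ and has its vector in $H$ with probability $x_{-e}-w\le\bar x(1-w)$. The conditions above therefore have probability at most
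\[
w\,(x_{-e}-w)^j\,x_e^{\,n-m+1-j}\le w(1-w)^j\,\bar x^{\,n-m+1}.
\]
When the index set $B$ is uniform, $j$ is hypergeometric, with $r$ draws and a proportion $(n-m+1)/n\ge1/3$ of successes. The expectation of a convex function of the sum is no larger without replacement than with replacement \cite[Theorem 4]{Hoe}. So the average of $(1-w)^j$ is at most $e^{-wr/3}$. For $w>\kappa\ge3/r$ we have $we^{-wr/3}\le\kappa e^{-\kappa r/3}$. Summing over $B$ and the two sides, and using \eqref{two}, gives the lemma. \qed

\section{Proof of lemma \ref{sign}}\label{appC}

We first let $\ell$ be the sum of $s=\lceil\log d\rceil$ additional independent uniform sign vectors. Fix $x\in\R$, and put $n=\lfloor2d+x\sqrt{2d}\rfloor$.

By \cite{LPRT}, there is an absolute $c_1>0$ with the following property. For large $d$ and $n'\ge3d/2$, a uniform $n'\times d$ sign matrix has least singular value at least $c_1\sqrt{n'}$, except with probability $e^{-c_1n'}$. Apply this to our $n+s$ vectors after deleting any $\lfloor c_2d\rfloor$ of them, where $c_2>0$ is a small constant. A union bound shows that, with probability $1-o(1)$, every unit vector $b$ satisfies $|\omega\cdot b|\ge c_1$ for more than $c_2d$ of the $n+s$ vectors $\omega$.

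If the $n+s$ vectors have a separator, choose a unit separator $b$ as a function of their unordered list. By exchangeability, on the event above, one of the $s$ additional vectors satisfies $\omega\cdot b\ge c_1$, except with probability $(1-c_2/3)^s=o(1)$. The others satisfy $\omega\cdot b\ge0$. Hence $d\,(\ell\cdot b)\ge c_1d\ge\sqrt d\ge\|b\|_1$.

Let $q_\ell(n)\le q_d(n)$ be the probability, given $\ell$, that $\omega_1,\dots,\omega_n$ has a separator with this last property. We have shown that $\E\,q_\ell(n)\ge q_d(n+s)-o(1)$. By \eqref{cube}, both $q_d(n)$ and $q_d(n+s)$ tend to $1-\Phi(x)$. So $q_\ell(n)\to1-\Phi(x)$ in probability for each $x$. Since $q_d$ and $q_\ell$ are monotone in $n$ and $\Phi$ is continuous, it follows that $\sup_n(q_d(n)-q_\ell(n))\to0$ in probability. We can therefore choose deterministic vectors $\ell$ for which this supremum tends to zero. \qed

\end{document}
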